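\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand\eps{\varepsilon}
\newcommand\eul{\mathrm e}
\newcommand\pr{\mathbb P}
\newcommand\Erw{\mathbb E}
\newcommand\cA{\mathcal A}
\newcommand\G{\boldsymbol G}
\newcommand\vS{\boldsymbol S}
\newcommand\vX{\boldsymbol X}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\mad{m_{\mathrm{ad}}}
\newcommand\Dinf{\Delta_{\mathrm{inf}}}
\newcommand\Dad{\Delta_{\mathrm{ad}}}
\newcommand\VOTE{\texttt{VOTE}}

\begin{document}

\title{Optimal group testing without spatial coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Among $n$ individuals $k=\lceil n^\theta\rceil$ are infected, where $0<\theta<1$, and a test reveals whether a chosen group has an infected member.
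Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick found the sharp threshold $\minf$ for the number of parallel tests needed to identify the infected individuals.
They proved that every method fails below $\minf$, that a polynomial time method succeeds above $\minf$, and that two stages of tests attain the counting bound.
We give short, self-contained proofs of all three statements.
The main simplification is a test design made of independent layers of small blocks.
It is decoded by exhaustive search within each block, a vote and a single correction step.
Its analysis needs only the Chernoff bound and first moment estimates.
\hfill{\em MSC: 05C80, 68P30}
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Group testing asks how many pooled tests it takes to locate the few infected members of a large population~\cite{AJS,Dorfman}.
A test may be applied to any group, and it is positive precisely if somebody in the group is infected.
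We consider a population of size $n$ with $k=\lceil n^\theta\rceil$ infected members, for a fixed $\theta\in(0,1)$.
Two quantities govern the answer:
\begin{equation}\label{eq_thresholds}
\mad=\frac{1-\theta}{\ln2}\,n^\theta\ln n,\qquad
\minf=\max\Big\{\frac{\theta}{\ln^22},\frac{1-\theta}{\ln 2}\Big\}\,n^\theta\ln n.
\end{equation}
The first is the counting bound $\mad\sim\log_2\binom nk$, which no strategy can beat.
Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick~\cite{CGHL} proved that the second is the threshold, both information-theoretic and algorithmic, when all tests must be fixed in advance.
They also showed that $\mad$ can be reached with two stages of tests.

Their algorithm runs on a spatially coupled random graph and requires a delicate large deviations analysis.
The purpose of this paper is to prove the same three theorems by simpler means.
We state them first and compare the proofs in Section~\ref{sec_discussion}.

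\subsection{Non-adaptive group testing}
A {\em test design} is a bipartite graph $G$ between a set $V$ of $n$ individuals and a set $F$ of $m$ tests.
We write $\partial v$ for the neighbourhood of a vertex $v$, and $\partial S=\bigcup_{x\in S}\partial x$ for $S\subset V$.
The infected set $\vS$ is a uniformly random $k$-subset of $V$.
Thus, $\partial\vS$ is the set of positive tests, and an inference procedure for $G$ is a map $\cA:2^F\to2^V$.

\begin{theorem}[{\cite[Theorem 1.1]{CGHL}}]\label{thm_lower}
Let $0<\theta<1$, $\eps>0$ and $n>n_0(\theta,\eps)$.
If a test design has $m\leq(1-\eps)\minf$ tests, then every map $\cA:2^F\to2^V$ satisfies $\pr[\cA(\partial\vS)=\vS]<\eps$.
\end{theorem}

By averaging, the bound extends to randomised designs and procedures.
It is matched by an efficient algorithm.

\begin{theorem}[{\cite[Theorem 1.2]{CGHL}}]\label{thm_upper}
Let $0<\theta<1$, $\eps>0$ and $n>n_0(\theta,\eps)$.
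There are a random test design $\G$ with at most $(1+\eps)\minf$ tests and a polynomial time algorithm that recovers $\vS$ from $\G$ and $\partial\vS$ with high probability.
\end{theorem}

The algorithm that we construct, called \VOTE, runs in time $n^{1+o(1)}$.

\subsection{Adaptive group testing}
In a {\em two-stage design} a second batch of tests is chosen once the results of a first batch are known.
This helps when $\mad<\minf$, that is, for $\theta>\ln2/(1+\ln2)$.

\begin{theorem}[{\cite[Theorem 1.3]{CGHL}}]\label{thm_ad}
Let $0<\theta<1$, $\eps>0$ and $n>n_0(\theta,\eps)$.
There are a random two-stage design with at most $(1+\eps)\mad$ tests altogether and a polynomial time algorithm that recovers $\vS$ with high probability.
\end{theorem}

\subsection{Discussion}\label{sec_discussion}
The earlier proofs of Theorem~\ref{thm_upper} that we are aware of all use spatial coupling.
The algorithm \texttt{SPIV} of~\cite{CGHL} diagnoses a seed and then moves around a ring of compartments, thresholding a weighted score.
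Its analysis solves a variational problem for the weights.
An expansion property then controls both the spread of errors and a clean-up of $\lceil\ln n\rceil$ rounds.
The approach was extended to noisy tests in~\cite{Noisy}, where the weights are derived from Belief Propagation.
The simplest previous proof known to us is the threshold-one case of the work of Coja-Oghlan, van der Hofstad, Krieg, M\"uller, Riddlesden and Scheftelowitsch~\cite{SPOT} on threshold group testing.
It dispenses with the weights.
But it retains the seed, the induction over compartments, an error estimate that rests on evaluating an integral, the expansion argument and the iterated clean-up.

The present proof needs none of these ingredients.
It follows Forney's principle of concatenation~\cite{Forney}: an optimal code that is short enough can be decoded by brute force.
Concatenation has been used in group testing since Kautz and Singleton~\cite{KS}.
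Close relatives of our design are the construction of Indyk, Ngo and Rudra~\cite{INR}, which has random inner designs, and the schemes~\cite{Cai,GW,Lee}, which hash the population into groups with few infected members.
Those works aim at fast decoding and do not establish the optimal constant.
Our inner design is a variant of the Bernoulli design, whose optimality for boundedly many infected individuals goes back to Freidlina~\cite{Freidlina}.
We decode it by the smallest satisfying set rule, see~\cite{ABJ}.
Our correction step is essentially one round of the clean-up of~\cite{CGHL}.
What we add is the observation that concatenation preserves both constants in $\minf$ simultaneously, and a leave-out argument showing that one round of correction is enough.
The passage from approximate recovery to a two-stage design is due to Scarlett~\cite{Scarlett} and is used in~\cite{CGHL} as well.

For Theorem~\ref{thm_lower} we shorten the existing argument rather than replace it.
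The core is still the positive correlation estimate of M\'ezard, Tarzia and Toninelli~\cite{MTT} and Aldridge~\cite{Aldridge}.
From~\cite{CGHL} we take the ideas of passing to a denser subpopulation, discarding vertices of high degree and greedily collecting independent events; see also the extension to denser regimes in~\cite{BPS}.
The proofs in~\cite{BPS,CGHL} produce many infected and many healthy individuals whose status does not affect any test result.
We show by counting that a single infected one suffices (Lemma~\ref{lem_count}).
Its existence is a monotone property of the infected set.
As a result, the comparison of priors and the reduction between different values of $\theta$ shrink to one sampling step, and disjoint sets replace the sequence of pruned graphs.

Our results are asymptotic.
We make no claim about the performance of \VOTE\ at practical population sizes.

\subsection{Organisation}
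Section~\ref{sec_pre} lists the standard tools that we use.
Theorems~\ref{thm_lower}, \ref{thm_upper} and~\ref{thm_ad} are proved in Sections~\ref{sec_lower}, \ref{sec_upper} and~\ref{sec_ad}, respectively.

\section{Preliminaries}\label{sec_pre}

We fix $\theta,\eps\in(0,1)$ and assume that $n$ is large.
Asymptotic notation refers to $n\to\infty$, and `w.h.p.' means with probability $1-o(1)$.
All estimates may depend on $\theta$ and $\eps$, but they are uniform in the designs, sets and individuals under consideration.
We write $[q]=\{1,\ldots,q\}$.
The following two inequalities are the only results that we quote.

\begin{lemma}[Chernoff bound, {\cite[Corollary 2.3]{JLR}}]
A binomial variable $Y$ with mean $\mu$ satisfies $\pr[|Y-\mu|\geq\eta\mu]\leq2\exp(-\eta^2\mu/3)$ for $0<\eta\leq1$.
\end{lemma}

\begin{lemma}[Harris' inequality, \cite{Harris}]
Let $\vX$ contain each element of a finite set independently with probability $p$.
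If the events $E_1,\ldots,E_r$ are preserved under adding elements to $\vX$, then $\pr[\bigcap_iE_i]\geq\prod_i\pr[E_i]$.
\end{lemma}

We also need two elementary facts.

\begin{fact}\label{fact_union}
Out of $L$ independent events, each of probability at most $\pi\leq1$, at least $r$ occur with probability at most $2^L\pi^r$.
\end{fact}
\begin{proof}
Take a union bound over the set of events that occur.
\end{proof}

\begin{fact}\label{fact_ln}
For $0<u<1$ we have $\ln(u)\ln(1-u)\leq\ln^22$.
\end{fact}
\begin{proof}
The left-hand side is symmetric about $1/2$, and its derivative has the sign of $g(u)=(1-u)\ln(1-u)-u\ln u$.
On $[0,1/2]$ the function $g$ is concave and vanishes at both ends, so it is non-negative there.
\end{proof}

\section{The information-theoretic lower bound}\label{sec_lower}

\subsection{Outline}
Fix a test design $G$ with $m$ tests.
Call a set $S\subset V$ {\em redundant} if there is an $x\in S$ such that every test $a\in\partial x$ contains a member of $S\setminus\{x\}$.
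In this case $\partial(S\setminus\{x\})=\partial S$.
Every superset of a redundant set is redundant.
Moreover, few redundant sets can be inferred correctly.

\begin{lemma}\label{lem_count}
Every map $\cA:2^F\to2^V$ satisfies
$$\pr[\cA(\partial\vS)=\vS]\leq\pr[\vS\text{ is not redundant}]+\frac k{n-k+1}.$$
\end{lemma}
\begin{proof}
A redundant $k$-set $S$ with $\cA(\partial S)=S$ equals $\cA(\partial S')$ for some $(k-1)$-set $S'$.
Hence, there are at most $\binom n{k-1}=\frac k{n-k+1}\binom nk$ such sets $S$.
\end{proof}

In Section~\ref{sec_redundant} we prove the following.

\begin{proposition}\label{prop_redundant}
If $m\leq(1-\eps)k\ln k/\ln^22$, then $\vS$ is redundant w.h.p.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
Suppose first that $\minf=\mad\sim k\log_2(n/k)$.
Since $\cA$ takes at most $2^m$ values, it succeeds with probability at most $2^m/\binom nk\leq2^m(k/n)^k=o(1)$.
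Otherwise $\minf=n^\theta\ln(n^\theta)/\ln^22\leq k\ln k/\ln^22$.
Then Lemma~\ref{lem_count} and Proposition~\ref{prop_redundant} bound the success probability by $o(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_redundant}}\label{sec_redundant}
Let
$$\lambda=\lceil\ln k\rceil,\qquad N=k\lambda^3\leq n,\qquad p=(k-k^{2/3})/N\sim\lambda^{-3},\qquad\Gamma=\lambda^5,$$
and note that $m=O(k\lambda)$.
We generate $\vS$ as follows.
Choose a uniformly random $N$-set $W\subset V$, and let $\vX$ contain each element of $W$ independently with probability $p$.
Then add or delete uniformly random elements until the size is $k$.
By symmetry, the result is a uniformly random $k$-set.
By the Chernoff bound, w.h.p.\ $|\vX|\leq k$ and thus $\vX\subset\vS$.
It therefore suffices to fix $W$ and to show that $\vX$ is redundant w.h.p.

A test with more than $\Gamma$ members in $W$ contains at least $p\Gamma\sim\lambda^2$ members of $\vX$ in expectation.
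So with probability $1-m\exp(-\Omega(\lambda^2))=1-o(1)$ every such test contains at least two members of $\vX$.
On this event, deleting these tests does not affect whether $\vX$ is redundant.
Hence, we may assume that
\begin{equation}\label{eq_Gamma}
|\partial a\cap W|\leq\Gamma\qquad\text{for all }a\in F.
\end{equation}

\begin{lemma}\label{lem_local}
Every $U\subset W$ with $|U|\geq N-k$ has a subset $B$ with $|B|\leq\Gamma^2$ such that $\vX\cap B$ is redundant with probability at least $pk^{\eps/2-1}$.
\end{lemma}
\begin{proof}
Put $z_a=|\partial a\cap U|$.
Let $U'$ consist of those $x\in U$ that lie in at most $\Gamma$ tests and in no test with $z_a\leq\lambda$.
Since $\sum_az_a\leq m\Gamma$ by \eqref{eq_Gamma}, the first condition excludes at most $m$ individuals.
The second excludes at most $m\lambda$.
Thus, $|U'|\sim N$ and $p|U'|\sim k$.

For a test with $z_a>\lambda$ let $w_a=-\ln(1-(1-p)^{z_a-1})$.
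Fact~\ref{fact_ln} with $u=(1-p)^{z_a-1}\leq\eul^{-p(z_a-1)}$ yields $w_a\leq\ln^22/(p(z_a-1))$.
Consequently,
$$\frac1{|U'|}\sum_{x\in U'}\sum_{a\in\partial x}w_a\leq\frac1{|U'|}\sum_{a:z_a>\lambda}z_aw_a\leq\Big(1+\frac1\lambda\Big)\frac{m\ln^22}{p|U'|}\leq(1-\eps/2)\ln k.$$
So some $x\in U'$ satisfies $\sum_{a\in\partial x}w_a\leq(1-\eps/2)\ln k$.
Let $B=\{x\}\cup\bigcup_{a\in\partial x}(\partial a\cap U)$.
Then $|B|\leq1+\Gamma(\Gamma-1)\leq\Gamma^2$.

The set $\vX\cap B$ is redundant if $x\in\vX$ and if $\vX$ meets $(\partial a\cap U)\setminus\{x\}$ for each $a\in\partial x$.
These events are increasing, and their probabilities are $p$ and $\eul^{-w_a}$, respectively.
By Harris' inequality they all occur with probability at least $pk^{\eps/2-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_redundant}]
Let $r=\lfloor k/\Gamma^2\rfloor$.
For $i=1,\ldots,r$ apply Lemma~\ref{lem_local} to $U=W\setminus(B_1\cup\cdots\cup B_{i-1})$ to obtain a set $B_i$.
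The $B_i$ are disjoint, so the sets $\vX\cap B_i$ are independent.
If one of them is redundant, then so is $\vX$.
Therefore,
\[\pr[\vX\text{ is not redundant}]\leq\exp(-rpk^{\eps/2-1})=\exp(-\Omega(k^{\eps/2}/\lambda^{13}))=o(1).\qedhere\]
\end{proof}

\section{The non-adaptive group testing algorithm \VOTE}\label{sec_upper}

\subsection{Concatenation}
We begin with the idea.
In each of $L$ layers the individuals are thrown into blocks, with slightly fewer than $K$ infected individuals per block on average.
Each individual also receives one of about $\eul^d$ types.
Individuals of the same block and type join the same tests.
So a block poses a group testing problem on the set of types, which is small enough for exhaustive search.
A healthy individual shares its block and type with an infected one with probability at most $K\eul^{-d}$.
Hence, most of $\vS$ should stand out once $dL$ exceeds $\ln(n/k)$.
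For exact recovery each infected individual also needs tests with no other infected member.
In one layer it will lack such a test with probability $O(2^{-d})$, so $dL$ should exceed $\log_2k$ as well.

Accordingly, let
$$\Dad=\ln(n/k),\qquad\Dinf=\max\{\ln(n/k),\log_2k\},$$
so that $\mad\sim k\Dad/\ln2$ and $\minf\sim k\Dinf/\ln2$.
Let $\Delta\in\{\Dad,\Dinf\}$.
Fix $\delta=\delta(\eps)\in(0,1/12)$ with $(1+\delta)^2(1+4\delta)<1+\eps$, and set
\begin{align*}
d&=\lceil\ln^{1/4}n\rceil,&K&=d^2,&q&=\lceil\eul^d\rceil,\\
t&=\lceil(1+\delta)Kd/\ln2\rceil,&b&=\lceil(1+\delta)k/K\rceil,&L&=\lceil(1+4\delta)\Delta/d\rceil.
\end{align*}
Since $\ln n\sim d^4$, we have
\begin{equation}\label{eq_small}
L=\Theta(d^3),\qquad 2^L\leq K^L=n^{o(1)},\qquad(q+1)^K=n^{o(1)}.
\end{equation}
The design $\G$ consists of $L$ independent {\em layers}.
A layer has $b$ disjoint {\em blocks} of $t$ tests each, and the tests of each block are numbered $1,\ldots,t$.
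The edges of a layer are generated in two independent steps.
\begin{description}
\item[C1] Draw independent {\em patterns} $Q_1,\ldots,Q_q\subset[t]$.
Each is a binomial random subset of $[t]$ with inclusion probability $1-2^{-1/K}$, conditioned on having at least $d$ elements.
\item[C2] Each individual independently picks a uniformly random pair of a block and a {\em type} $c\in[q]$.
It joins the tests of that block whose numbers lie in $Q_c$.
\end{description}
The number of tests is
\begin{equation}\label{eq_m}
Lbt\sim(1+\delta)^2(1+4\delta)\,k\Delta/\ln2.
\end{equation}
For $A\subset[q]$ write $Q(A)=\bigcup_{c\in A}Q_c$.
If $A$ is the set of types of the infected individuals in a block, then the positive tests of that block are those with numbers in $Q(A)$.

From now on we fix an arbitrary infected set $S$ of size $k$, so that only the design is random.

\subsection{The \VOTE\ algorithm}
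The algorithm has two phases.
The first computes an approximation $T$ to $S$, and the second corrects it.

\subsubsection{Phase 1: voting}
Call $B\subset[q]$ an {\em explanation} of a block if $|B|\leq K$ and the positive tests of the block are exactly those with numbers in $Q(B)$.
\begin{description}
\item[V1] Find all explanations of each block by exhaustive search.
If there are any, {\em mark} in this block the types that belong to every explanation of minimum size.
\item[V2] A layer {\em votes} for $x$ if in that layer the type of $x$ is marked in the block of $x$.
Let $v_x$ be the number of votes for $x$, and let $T=\{x\in V:v_x\geq(1-2\delta)L\}$.
\end{description}
Call a test $a$ {\em private} to $x$ if $\partial a\cap S=\{x\}$.
The next proposition, proved in Section~\ref{sec_layer}, describes a single layer.

\begin{proposition}\label{prop_layer}
Fix a layer and an individual $x$.
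\begin{enumerate}
\item[(i)] If $x\notin S$, then the layer votes for $x$ with probability at most $K\eul^{-d}$.
\item[(ii)] If $x\in S$, then the layer has no test private to $x$ with probability $O(2^{-d})$.
\item[(iii)] If $x\in S$, then the layer fails to vote for $x$ with probability at most $\eul^{-\Omega(d)}$.
\end{enumerate}
\end{proposition}

We bound the number of individuals that phase~1 misclassifies or nearly misclassifies.
Let
$$D=\{x\in S:v_x<(1-\delta)L\}\cup\{x\in V\setminus S:v_x\geq(1-3\delta)L\}.$$
This set contains the symmetric difference $S\triangle T$.
In Section~\ref{sec_approx} we prove the following.

\begin{proposition}\label{prop_approx}
For either choice of $\Delta$ there is $\gamma=\gamma(\theta,\eps)\in(0,1)$ such that $|D|\leq k^{1-\gamma}$ w.h.p.
\end{proposition}

\subsubsection{Phase 2: correcting}
The second phase looks for positive tests that $T\setminus\{x\}$ does not account for.
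\begin{description}
\item[V3] A layer {\em supports} $x$ if it has a positive test $a\in\partial x$ with $\partial a\cap T\subset\{x\}$.
Output the set of all $x\in V$ that are supported by at least $d$ layers.
\end{description}

\begin{proposition}\label{prop_exact}
If $\Delta=\Dinf$, then \VOTE\ outputs $S$ w.h.p.
\end{proposition}

The proof is in Section~\ref{sec_exact}.

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Take $\Delta=\Dinf$.
By \eqref{eq_m} there are at most $(1+\eps)\minf$ tests, and by Proposition~\ref{prop_exact} the output is correct w.h.p.
Step {\bf V1} inspects at most $(q+1)^K=n^{o(1)}$ sets per block.
Steps {\bf V2} and {\bf V3} take a bounded number of passes over the at most $nLt$ edges.
So the running time is $n^{1+o(1)}$.

It remains to see that the algorithm need not be told the patterns and types.
List the tests layer by layer and block by block.
Then the neighbourhood of an individual displays its block and its pattern in each layer.
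The conditioning event in {\bf C1} has probability at least $1/2$ (see Section~\ref{sec_layer}), and $1-2^{-1/K}\leq1/K$.
So a pattern takes any given value with probability at most $2K^{-d}$.
Hence, the probability that some layer has two equal patterns or an unused type is at most $L(q^2K^{-d}+q\eul^{-n/q})=o(1)$.
Outside this event the patterns and types can be read off $\G$ up to renaming the types, which does not affect {\bf V1}--{\bf V3}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_layer}}\label{sec_layer}
We first show that a small set of types is likely to be determined by the union of its patterns.

\begin{lemma}\label{lem_patterns}
Fix $A\subset[q]$ with $|A|\leq K$ and $c\in A$. Then
\begin{align}
\pr[Q_c\subset Q(A\setminus\{c\})]&\leq2\cdot2^{-d},\label{eq_cover}\\
\pr[\exists B\subset[q]:B\neq A,\ |B|=|A|,\ Q(B)=Q(A)]&\leq\eul^{-\Omega(d)}.\label{eq_rival}
\end{align}
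\end{lemma}
\begin{proof}
Without the conditioning in {\bf C1}, the size of a pattern is binomial with mean $t(1-2^{-1/K})\sim(1+\delta)d$.
By the Chernoff bound it is at least $d$ with probability $1-\eul^{-\Omega(d)}$.
Since $(1-\eul^{-\Omega(d)})^{2K}\geq1/2$, in an upper bound on a probability we may drop the conditioning for any $2K$ or fewer fixed types at the cost of a factor of two.
For a set $C$ of such types, $Q(C)$ then misses each element of $[t]$ independently with probability $2^{-|C|/K}$.

For \eqref{eq_cover} drop the conditioning for the types in $A\setminus\{c\}$.
Given $Q_c$, each of its at least $d$ elements lies in $Q(A\setminus\{c\})$ independently with probability at most $1/2$.
This gives \eqref{eq_cover}.

For \eqref{eq_rival} fix $B$ with $|B\setminus A|=|A\setminus B|=j\geq1$ and drop the conditioning for the types in $A\cup B$.
An element of $[t]$ then lies in exactly one of $Q(A)$ and $Q(B)$ with probability
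$$2\cdot2^{-|A|/K}(1-2^{-j/K})\geq1-2^{-j/K}.$$
Restoring the conditioning, we obtain $\pr[Q(A)=Q(B)]\leq2\cdot2^{-jt/K}\leq2\eul^{-(1+\delta)dj}$.
There are at most $(Kq)^j\leq(2K\eul^d)^j$ such sets $B$.
So the probability in \eqref{eq_rival} is at most $2\sum_{j\geq1}(2K\eul^{-\delta d})^j=\eul^{-\Omega(d)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_layer}]
The marks are determined by the patterns and by the choices of the infected individuals.
Thus, they are independent of the block and type of a healthy individual.
As each block has at most $K$ marked types out of $q\geq\eul^d$, we obtain (i).

Now let $x\in S$.
Let $c$ be its type, and let $A$ be the set of types of the infected individuals in its block.
The number of other infected individuals in this block is binomial with mean $(k-1)/b\sim K/(1+\delta)$.
So $\pr[|A|>K]\leq\eul^{-\Omega(d^2)}$ by the Chernoff bound.
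The probability that one of these other individuals has type $c$ is at most $k/(bq)\leq K\eul^{-d}$.
Both bounds are $O(2^{-d})$.
We may therefore condition on an outcome of {\bf C2} in which $|A|\leq K$ and $x$ is the only infected individual of type $c$ in its block.
This does not alter the distribution of the patterns.

Then $x$ has a private test unless $Q_c\subset Q(A\setminus\{c\})$.
Thus, \eqref{eq_cover} implies (ii).

Finally, suppose that the layer does not vote for $x$.
Since $A$ is an explanation, there is an explanation $B$ with $|B|\leq|A|$ and $c\notin B$.
If $B\subset A$, then $Q_c\subset Q(A)=Q(B)\subset Q(A\setminus\{c\})$, which is the event in \eqref{eq_cover}.
Otherwise add elements of $A$ to $B$ until its size is $|A|$.
This preserves $Q(B)=Q(A)$ and $B\not\subset A$, so the event in \eqref{eq_rival} occurs.
Hence, Lemma~\ref{lem_patterns} implies (iii).
\end{proof}

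\subsection{Proof of Proposition~\ref{prop_approx}}\label{sec_approx}
The layers are independent.
Thus, Fact~\ref{fact_union} and parts (iii) and (i) of Proposition~\ref{prop_layer} give
$$\Erw|D|\leq k\,2^L\big(\eul^{-\Omega(d)}\big)^{\delta L}+n\,2^L\big(K\eul^{-d}\big)^{(1-3\delta)L}
\leq kn^{-\Omega(1)}+n^{1+o(1)}(k/n)^{(1-3\delta)(1+4\delta)}.$$
Here we used \eqref{eq_small} and $dL\geq(1+4\delta)\ln(n/k)$.
Because $\delta<1/12$, we have $(1-3\delta)(1+4\delta)>1$.
Hence, $\Erw|D|\leq kn^{-\Omega(1)}$, and Markov's inequality completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop_exact}}\label{sec_exact}
Let $\Delta=\Dinf$.
We show that every infected individual has private tests in many layers, and that for every individual the errors of phase~1 matter in only a few layers.

\begin{lemma}\label{lem_private}
W.h.p.\ every $x\in S$ has a private test in at least $2d$ layers.
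\end{lemma}
\begin{proof}
We have $dL\geq(1+4\delta)\log_2k$.
By Fact~\ref{fact_union}, Proposition~\ref{prop_layer}(ii) and \eqref{eq_small}, the expected number of exceptions is at most
\[k\,2^L\big(O(2^{-d})\big)^{L-2d}\leq k\,n^{o(1)}2^{-dL}\leq k^{-4\delta+o(1)}=o(1).\qedhere\]
\end{proof}

Call a layer {\em spoilt} for $x$ if in that layer $x$ shares its block with a member of $(S\triangle T)\setminus\{x\}$.

\begin{lemma}\label{lem_spoilt}
W.h.p.\ for every $x\in V$ fewer than $d$ layers are spoilt.
\end{lemma}
\begin{proof}
Fix $x$ and a set $J$ of $d$ layers.
Let $v_y^J$ count the votes for $y$ from the layers outside $J$, and let
$$D_J=\{y\in S:v_y^J<(1-2\delta)L\}\cup\{y\in V\setminus S:v_y^J+d\geq(1-2\delta)L\}.$$
Since $v_y^J\leq v_y\leq v_y^J+d$ and $d\leq\delta L$, we have
\begin{equation}\label{eq_sandwich}
S\triangle T\subset D_J\subset D.
\end{equation}
Condition on the layers outside $J$, which determine $D_J$.
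In each layer of $J$, independently, $x$ shares its block with a member of $D_J\setminus\{x\}$ with probability at most $|D_J|/b$.
Together with \eqref{eq_sandwich} this yields
$$\pr\big[|D|\leq k^{1-\gamma}\text{ and all layers in $J$ are spoilt for }x\big]\leq(k^{1-\gamma}/b)^d\leq(Kk^{-\gamma})^d.$$
There are at most $nL^d$ pairs $(x,J)$.
So by Proposition~\ref{prop_approx} the assertion fails with probability at most $o(1)+n(LKk^{-\gamma})^d=o(1)+n^{1-\Omega(d)}=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_exact}]
Assume the conclusions of Lemmas~\ref{lem_private} and~\ref{lem_spoilt}.
In a layer that is not spoilt for $x$, every test $a\in\partial x$ satisfies $(\partial a\cap T)\setminus\{x\}=(\partial a\cap S)\setminus\{x\}$.
Such a layer therefore supports $x$ if and only if it has a test private to $x$.
A healthy individual has no private tests, so it is supported by fewer than $d$ layers.
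An infected individual is supported by more than $2d-d=d$ layers.
Hence, {\bf V3} outputs $S$.
\end{proof}

\section{Optimal adaptive group testing}\label{sec_ad}

The bound $\Delta\geq\log_2k$ was used only in Lemma~\ref{lem_private}.
Following~\cite{Scarlett} and~\cite{CGHL}, we can avoid it by letting a second stage of tests take over the correction.
The first stage is $\G$ with $\Delta=\Dad$, from which {\bf V1}--{\bf V2} compute $T$.
If $|T|>2k$ we give up.
Otherwise, with $\gamma$ from Proposition~\ref{prop_approx}, the second stage is as follows.
\begin{description}
\item[A1] Give each member of $T$ a test of its own.
\item[A2] Form $k$ further tests, each of which includes each member of $V\setminus T$ independently with probability $\rho=k^{\gamma-1}/2$.
\end{description}
We output the set of individuals that appear in no negative test of the second stage.

\begin{proof}[Proof of Theorem~\ref{thm_ad}]
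The second stage has at most $3k=o(\mad)$ tests.
So by \eqref{eq_m} the total is at most $(1+\eps)\mad$.
The running time is polynomial, as in Section~\ref{sec_upper}.

By Proposition~\ref{prop_approx} we may condition on a first stage with $|S\triangle T|\leq k^{1-\gamma}$.
In particular, $|T|\leq2k$.
All infected individuals and all members of $T$ are then classified correctly.
Consider a healthy $x\notin T$.
Each test from {\bf A2} independently contains $x$ and no infected individual with probability at least $\rho(1-\rho|S\setminus T|)\geq\rho/2$.
Hence, the probability that some such $x$ appears in no negative test is at most $n(1-\rho/2)^k\leq n\exp(-k^\gamma/4)=o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aldridge} M.~Aldridge: Individual testing is optimal for nonadaptive group testing in the linear regime. IEEE Trans.\ Inf.\ Theory {\bf65} (2019) 2058--2061.

\bibitem{ABJ} M.~Aldridge, L.~Baldassini, O.~Johnson: Group testing algorithms: bounds and simulations. IEEE Trans.\ Inf.\ Theory {\bf60} (2014) 3671--3687.

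\bibitem{AJS} M.~Aldridge, O.~Johnson, J.~Scarlett: Group testing: an information theory perspective. Second edition (2026), arXiv:1902.06002.

\bibitem{BPS} W.~H.~Bay, E.~Price, J.~Scarlett: Optimal non-adaptive probabilistic group testing in general sparsity regimes. Information and Inference {\bf11} (2022) 1037--1053.

\bibitem{Cai} S.~Cai, M.~Jahangoshahi, M.~Bakshi, S.~Jaggi: Efficient algorithms for noisy group testing. IEEE Trans.\ Inf.\ Theory {\bf63} (2017) 2113--2136.

\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, P.~Loick: Optimal group testing. Combin.\ Probab.\ Comput.\ {\bf30} (2021) 811--848; arXiv:1911.02287.

\bibitem{Noisy} A.~Coja-Oghlan, M.~Hahn-Klimroth, L.~Hintze, D.~Kaaser, L.~Krieg, M.~Rolvien, O.~Scheftelowitsch: Noisy group testing via spatial coupling. arXiv:2402.02895 (2024).

\bibitem{SPOT} A.~Coja-Oghlan, R.~van der Hofstad, L.~Krieg, N.~M\"uller, C.~Riddlesden, O.~Scheftelowitsch: Algorithms for threshold group testing. arXiv:2606.27127 (2026).

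\bibitem{Dorfman} R.~Dorfman: The detection of defective members of large populations. Ann.\ Math.\ Statist.\ {\bf14} (1943) 436--440.

\bibitem{Forney} G.~D.~Forney: Concatenated codes. MIT Press (1966).

\bibitem{Freidlina} V.~L.~Freidlina: On a problem of design for screening experiments. Teor.\ Veroyatnost.\ i Primenen.\ {\bf20} (1975) 100--114.

\bibitem{GW} V.~Guruswami, H.-P.~Wang: Nonadaptive noise-resilient group testing with order-optimal tests and fast-and-reliable decoding. arXiv:2311.08283 (2023).

\bibitem{Harris} T.~E.~Harris: A lower bound for the critical probability in a certain percolation process. Proc.\ Cambridge Philos.\ Soc.\ {\bf56} (1960) 13--20.

\bibitem{INR} P.~Indyk, H.~Q.~Ngo, A.~Rudra: Efficiently decodable non-adaptive group testing. Proc.\ 21st SODA (2010) 1126--1142.

\bibitem{JLR} S.~Janson, T.~{\L}uczak, A.~Ruci\'nski: Random graphs. Wiley (2000).

\bibitem{KS} W.~Kautz, R.~Singleton: Nonrandom binary superimposed codes. IEEE Trans.\ Inf.\ Theory {\bf10} (1964) 363--377.

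\bibitem{Lee} K.~Lee, K.~Chandrasekher, R.~Pedarsani, K.~Ramchandran: SAFFRON: a fast, efficient, and robust framework for group testing based on sparse-graph codes. IEEE Trans.\ Signal Process.\ {\bf67} (2019) 4649--4664.

\bibitem{MTT} M.~M\'ezard, M.~Tarzia, C.~Toninelli: Group testing with random pools: phase transitions and optimal strategy. J.\ Stat.\ Phys.\ {\bf131} (2008) 783--801.

\bibitem{Scarlett} J.~Scarlett: Noisy adaptive group testing: bounds and algorithms. IEEE Trans.\ Inf.\ Theory {\bf65} (2019) 3646--3661.

\end{thebibliography}

\end{document}
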